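# A One-Inequality Proof of Consistency for the Joint Adaptive Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mediation analysis asks through which intermediate variables a treatment acts on an outcome. The joint adaptive penalty of Jiang, Sankaran and He addresses this question with two weighted LASSO regressions, and their main theorem states that it estimates the path coefficients and selects the active pathways consistently. Their proof, like the shortest proofs we know of comparable results, has two stages: it derives a limit law or a rate, and then uses it to exclude the null coefficients. This note gives a proof in one stage. Squaring the first-order condition yields a deterministic inequality that controls the estimation error and the false positives together. The only probabilistic tools are the law of large numbers and Markov's inequality. The same argument relaxes the upper bound on the tuning parameters from $o(n^{1/2})$ to $o(n)$.

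## 1 Introduction

A treatment may reach an outcome through many candidate mediators, and a basic task of mediation analysis is to find those that carry an effect (MacKinnon, 2012). In a linear model, the effect through the $j$th mediator is a product $\alpha_j^*\beta_j^*$ of coefficients from two regressions. Several penalties exploit this structure, either by penalizing the products (Zhao and Luo, 2022) or by placing estimates of them in the weights of an adaptive LASSO (Jones et al., 2021). The joint adaptive penalty (JAP) of Jiang et al. (2025) is of the second kind, and their Theorem 1 establishes its estimation and selection consistency.

The substance of that theorem is that null coefficients are estimated as exactly zero. This happens when the score at the fitted value is smaller than the penalty level. Because the score depends on the estimator, the usual proofs analyze the estimator first and return to the score afterwards.

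We show that the preliminary analysis can be omitted. The first-order condition expresses a small vector as the sum of two terms, one carrying the estimation error and the other the score. These terms have a nonnegative inner product in a suitable metric, so both are small. The device is classical in convex analysis, and here it replaces both stages of the proof.

Sections 2 and 3 recall the model and the estimator. Section 4 states the theorem and the inequality behind it. Section 5 compares the argument with earlier ones and credits its sources, and Section 6 comments on its scope. The appendix contains the complete proofs, which use no result from the cited papers.

Throughout, $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix. The orthogonal projection onto the column space of $A$ is $P_A$, and $P_A^\perp=I-P_A$. We set $\operatorname{sign}(0)=0$ and write $a_n\ll b_n$ when $a_n/b_n\to0$. The symbols $O_p$, $o_p$ and $\to_p$ have their usual meanings. Dependence on the sample size $n$ is suppressed.

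## 2 Model and Setup

The data are $n$ independent and identically distributed observations of a treatment, $p$ mediators, an outcome and $q$ covariates. They are stacked as $T\in\mathbb R^n$, $M\in\mathbb R^{n\times p}$, $Y\in\mathbb R^n$ and $X\in\mathbb R^{n\times q}$, and they satisfy

$$
M=T\alpha^{*\top}+X\zeta_M^*+E,\qquad Y=T\tau^*+M\beta^*+X\zeta_Y^*+\epsilon. \tag{1}
$$

The dimensions $p,q$ and all coefficients are fixed. The errors have mean zero, and $E$, $\epsilon$ and $D=(T,X)$ are mutually independent. The active pathways are indexed by $\mathcal A^*=\{j:\alpha_j^*\beta_j^*\ne0\}$.

## 3 Joint Adaptive Penalty

With the quadratic losses assumed in their theorem, the procedure of Jiang et al. (2025) has three steps.

**Step 1: Initialization.** Fix $\gamma_\alpha>2\eta_\alpha>0$ and $\gamma_\beta>2\eta_\beta>0$. From initial estimates $\hat\alpha^0$ and $\hat\beta^0$, form the weights

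$$
w_{j,\alpha}=|\hat\alpha_j^0\hat\beta_j^0|^{\gamma_\alpha}+|\hat\alpha_j^0|^{2\eta_\alpha},\qquad
w_{j,\beta}=|\hat\alpha_j^0\hat\beta_j^0|^{\gamma_\beta}+|\hat\beta_j^0|^{2\eta_\beta}. \tag{2}
$$

**Step 2: Penalized regression.** For tuning parameters $\lambda_\alpha,\lambda_\beta>0$, obtain $\hat\alpha$ and $\hat\beta$ from

$$
\min_{\alpha,\zeta_M}\ \|M-T\alpha^\top-X\zeta_M\|^2+\lambda_\alpha\sum_{j=1}^p\frac{|\alpha_j|}{w_{j,\alpha}}, \tag{3}
$$

$$
\min_{\beta,\tau,\zeta_Y}\ \|Y-T\tau-M\beta-X\zeta_Y\|^2+\lambda_\beta\sum_{j=1}^p\frac{|\beta_j|}{w_{j,\beta}}. \tag{4}
$$

**Step 3: Selection.** Report $\hat{\mathcal A}=\{j:\hat\alpha_j\hat\beta_j\ne0\}$.

## 4 Asymptotic Theory

### 4.1 Initialization and Moments

The hypotheses are Conditions 3 and 4 of Jiang et al. (2025).

**Condition 1 (Initialization).** For every $j$:

(i) $\hat\alpha_j^0-\alpha_j^*$ and $\hat\beta_j^0-\beta_j^*$ are $O_p(n^{-1/2})$;

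(ii) $1/\hat\alpha_j^0$ and $1/\hat\beta_j^0$ are $O_p(n^{1/2})$.

**Condition 2 (Moments).**

(i) The rows of $E$ have a fixed positive definite covariance $\Sigma$, and the entries of $\epsilon$ have a fixed variance $\sigma^2>0$.

(ii) As $n\to\infty$, $\|P_X^\perp T\|^2/n\to\sigma_T^2>0$, the matrix $X^\top X/n$ has a positive definite limit, and $\max_i(P_X^\perp T)_i^2/n\to0$.

It suffices that the limits in Condition 2(ii) hold in probability.

### 4.2 Estimation and Selection Consistency

**Theorem 1.** *In model (1), let Conditions 1 and 2 hold, and let*

$$
n^{1/2-\eta_\alpha}\ll\lambda_\alpha\ll n,\qquad n^{1/2-\eta_\beta}\ll\lambda_\beta\ll n.
$$

*Then $\|\hat\alpha-\alpha^*\|^2+\|\hat\beta-\beta^*\|^2\to_p0$ and $\Pr(\hat{\mathcal A}=\mathcal A^*)\to1$.*

Theorem 1 of Jiang et al. (2025) is the case $\lambda_\alpha,\lambda_\beta\ll n^{1/2}$. Both conclusions, for both regressions, come from the following deterministic inequality.

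**Proposition 1.** *Let $G$ be a symmetric $p\times p$ matrix with eigenvalues in $[1/\kappa,\kappa]$, where $\kappa\ge1$. Let $b^*,z\in\mathbb R^p$ and $\mu_1,\dots,\mu_p\ge0$, and put $s_j^*=\mu_j\operatorname{sign}(b_j^*)$. The minimizer $\hat b$ of*

$$
\tfrac12(b-b^*)^\top G(b-b^*)-z^\top(b-b^*)+\sum_{j=1}^p\mu_j|b_j| \tag{5}
$$

*satisfies*

$$
\|\hat b-b^*\|^2+\sum_{j:\ b_j^*=0,\ \hat b_j\ne0}\mu_j^2\ \le\ \kappa^2\|z-s^*\|^2. \tag{6}
$$

The left side of (6) is the squared error plus a charge for each false positive. The right side involves the noise $z$ and the penalty levels of the nonzero coefficients only. Under the JAP weights, the right side tends to zero and is of smaller order than any one charge. These two facts give the two conclusions of Theorem 1.

## 5 Related Methods

We group earlier proofs by what they establish before excluding the null coefficients.

*A limit law.* Jiang et al. (2025, Appendix D) take the route of Zou (2006). For each regression they apply a central limit theorem, find the extended-real-valued limit of a rescaled objective, and obtain asymptotic normality from the epi-convergence theory of Geyer (1994). They then exclude null coefficients by a soft-thresholding formula for $\hat\alpha$ and by the first-order condition for $\hat\beta$.

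*A rate.* The shortest earlier proofs we know concern the ordinary adaptive LASSO and can be adapted to the weights (2). Amann and Schneider (2018, Proposition 3 and Theorem 6) compare the objective at the estimate and at the truth, extract a rate, and substitute that rate into the first-order condition. For weights given by the absolute least squares estimates, they already obtain the range $\lambda\ll n$ and the rate $n^{-1/2}+\lambda/n$ found below. Ghosh et al. (2026, Theorem 5.1 and Proposition 5.2) use the same first stage, followed by a second comparison of objective values. This order of argument goes back at least to Fan and Li (2001).

*A candidate solution.* Another approach solves the first-order equations on the true support, checks the signs of the solution, and verifies the remaining optimality conditions (Zhao and Yu, 2006; Huang et al., 2008; Wainwright, 2009).

The present proof needs none of these preliminaries. It has the same probabilistic inputs as the proofs based on a rate, but its entire optimization argument is the first-order condition, squared once. No objective values are compared, and no bound on the estimator is fed into a second argument.

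The squaring itself is not new. It is the calculation showing that proximal maps are firmly nonexpansive (Minty, 1962; Moreau, 1965). The closest version, with the true parameter as reference point, is the error identity for inverse problems in Burger (2015, equation (3.15)). Nonexpansiveness has also been used to certify zeros in LASSO screening (Wang et al., 2015) and to study supports in deconvolution (Duval and Peyré, 2015). Quaini and Trojani (2022) study limit laws and oracle properties through proximal maps. Our contribution is to put the identity in the form (6) and to observe that it carries the whole theorem. The bounds on the weights in Appendix B are the same elementary ones that underlie Lemma 3 of Jiang et al. (2025).

## 6 Discussion

The consistency of JAP reduces to one inequality and routine bounds on its ingredients. We close with two comments.

First, the proof shows which hypotheses matter. Only the first of the three limits in Condition 2(ii) is used, and Condition 1(ii) serves only to keep the weights nonzero.

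Second, like the original theorem, Theorem 1 concerns fixed dimensions, fixed coefficients and quadratic losses, and it claims no uniformity over the parameters. Asymptotic normality is not part of either statement, although the original proof yields it along the way. Remark 1 in the appendix shows that, in the original tuning range, our argument also gives asymptotic equivalence with least squares on the true support.

# Appendix

## A Proof of Proposition 1

Let $u=\hat b-b^*$ and $s=z-Gu$, so that the smooth part of (5) has gradient $-s$ at $\hat b$. Minimality along coordinate $j$ gives $s_j=\mu_j\operatorname{sign}(\hat b_j)$ if $\hat b_j\ne0$, and $|s_j|\le\mu_j$ in all cases. Hence $v=s-s^*$ satisfies

$$
u^\top v=\sum_j\big(\mu_j|\hat b_j|-s_j^*\hat b_j\big)+\sum_j\big(\mu_j|b_j^*|-s_jb_j^*\big)\ge0.
$$

Now square the equation $z-s^*=Gu+v$ in the metric $G^{-1}$:

$$
\kappa\|z-s^*\|^2\ \ge\ (Gu+v)^\top G^{-1}(Gu+v)
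=u^\top Gu+2u^\top v+v^\top G^{-1}v\ \ge\ \frac{\|u\|^2+\|v\|^2}{\kappa}.
$$

Since $|v_j|=\mu_j$ whenever $b_j^*=0$ and $\hat b_j\ne0$, this proves (6). ∎

## B Proof of Theorem 1

The two regressions are treated together. Let $b$ stand for $\alpha$ or $\beta$, and drop the matching subscript from $\lambda$, $\gamma$, $\eta$ and $w_j$.

**(i) Reduction to (5).** Put $t=P_X^\perp T$ and $Z=P_D^\perp M=P_D^\perp E$. By (1), minimizing over the unpenalized coefficients turns the losses in (3) and (4) into

$$
\|P_X^\perp E-t(\alpha-\alpha^*)^\top\|^2\qquad\text{and}\qquad\|P_D^\perp\epsilon-Z(\beta-\beta^*)\|^2.
$$

Expanding and dividing by $2n$ shows that $\hat b$ minimizes (5), with $\mu_j=\lambda/(2nw_j)$ and

$$
(G,z)=\Big(\frac{\|t\|^2}{n}I_p,\ \frac{E^\top t}{n}\Big)\ \text{ for }\alpha,\qquad
(G,z)=\Big(\frac{Z^\top Z}{n},\ \frac{Z^\top\epsilon}{n}\Big)\ \text{ for }\beta.
$$

**(ii) Design and noise.** Let $e$ be $\epsilon$ or a column of $E$. It has mean zero and covariance $cI_n$ for a fixed $c$. For any matrix $A$ independent of $e$, we have $\mathbb E(\|Ae\|^2\mid A)=c\|A\|^2$, so Markov's inequality gives

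$$
\Pr(\|Ae\|>K\|A\|)\le c/K^2\qquad\text{for all }K>0. \tag{7}
$$

Since $\|P_D\|^2\le q+1$, (7) gives $\|P_DE\|=O_p(1)$. By the law of large numbers,

$$
Z^\top Z/n=E^\top E/n-(P_DE)^\top(P_DE)/n\to_p\Sigma.
$$

Thus $G$ converges in probability to a positive definite matrix in both regressions, namely $\sigma_T^2I_p$ or $\Sigma$. In particular, $\|t\|$ and $\|Z\|$ are $O_p(n^{1/2})$. As $t$ is independent of $E$ and $Z$ is independent of $\epsilon$, (7) with $A=t^\top$ or $A=Z^\top$ gives $z=O_p(n^{-1/2})$.

**(iii) Weights.** We apply Condition 1(i) to (2). If $b_j^*\ne0$, then $1/w_j\le|\hat b_j^0|^{-2\eta}=O_p(1)$, so $s^*=O_p(\lambda/n)$. If $b_j^*=0$, then $\hat b_j^0$ and $\hat\alpha_j^0\hat\beta_j^0$ are both $O_p(n^{-1/2})$, so $w_j=O_p(n^{-\gamma/2}+n^{-\eta})=O_p(n^{-\eta})$.

**(iv) Conclusion.** By (ii) and Condition 1(ii), there is a constant $\kappa$ such that, with probability tending to one, the eigenvalues of $G$ lie in $[1/\kappa,\kappa]$ and all weights are positive. On this event (6) holds, and

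$$
\|\hat b-b^*\|\le\kappa\|z-s^*\|=O_p(n^{-1/2}+\lambda/n)=o_p(1).
$$

This is estimation consistency. It also shows that $\Pr(\hat b_j=0)\to0$ when $b_j^*\ne0$. When $b_j^*=0$, (6) allows $\hat b_j\ne0$ only if

$$
1\le\frac{\kappa\|z-s^*\|}{\mu_j}=\frac{2\kappa nw_j}{\lambda}\,\|z-s^*\|
=O_p\Big(\frac{n^{1/2-\eta}}{\lambda}+n^{-\eta}\Big)=o_p(1),
$$

so $\Pr(\hat b_j\ne0)\to0$. Since $p$ is fixed, $\hat\alpha$ and $\hat\beta$ have the same supports as $\alpha^*$ and $\beta^*$ with probability tending to one. Intersecting the two supports gives $\Pr(\hat{\mathcal A}=\mathcal A^*)\to1$. ∎

**Remark 1.** Let $S$ be the support of $b^*$. By (iv), $\operatorname{sign}(\hat b)=\operatorname{sign}(b^*)$ with probability tending to one. On that event the first-order condition on $S$ reads

$$
\hat b_S=\big(b_S^*+G_{SS}^{-1}z_S\big)-G_{SS}^{-1}s_S^*.
$$

The term in parentheses is the least squares estimator restricted to $S$, and the last term is $O_p(\lambda/n)$. For $\lambda\ll n^{1/2}$, the two estimators therefore differ by $o_p(n^{-1/2})$ and share their limit law.
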